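# The Two-Thirds Law: Optimal Importance Sampling for Asynchronous SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Importance sampling (IS) accelerates asynchronous stochastic gradient descent (ASGD) by changing only the sample sequence and the step-sizes. We determine, up to absolute constants, how much these changes can achieve on smooth strongly convex finite sums. Let $\sigma_i$ bound the gradient of sample $i$ at the optimum. For every sampling distribution $p$ and every delay bound $\tau$, the best worst-case squared error after sufficiently many updates $T$ has order
$$
\frac{\bar L}{\mu^3n^2T^2}\Big[\sum_i\frac{\sigma_i^2}{p_i^2}+\tau^2\Big(\sum_i\sigma_i\Big)^2\Big].
$$
A sequence generated once, before training, attains this rate. The lower bound holds on one explicit problem for all sample sequences and all nonnegative step-sizes simultaneously. It follows that the optimal distribution is $p_i\propto\sigma_i^{2/3}$, and that the customary choice $p_i\propto\sigma_i$ can lose a factor of order $n$. We also obtain the largest delay that costs only a constant factor, the optimal distribution under unequal computation costs, and the right quantity to balance across threads.

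## 1 Introduction

Consider the empirical risk minimization problem
$$
\min_{w\in\mathbb R^d}F(w):=\frac1n\sum_{i=1}^nf_i(w),
$$
with minimizer $w_\star$. In lock-free ASGD [1], several threads apply updates
$$
w_{t+1}=w_t-\lambda_t\nabla f_{i_t}(\hat w_t),\tag{1}
$$
where $\hat w_t$ is a possibly stale and inconsistent read of the shared model. This paper asks for the best choice of the samples $i_t$ and step-sizes $\lambda_t$.

### 1.1 Importance Sampling for Convergence Acceleration

Suppose $\|\nabla f_i(w_\star)\|\le\sigma_i$. When the $i_t$ are drawn independently from $p$, the leading term of the error bound is proportional to $T^{-1}\sum_i\sigma_i^2/p_i$. Minimizing it gives $p_i\propto\sigma_i$. This calculation underlies the IS schemes of Zhao and Zhang [2] and of Needell, Srebro and Ward [3].

Wang, Li, Ye and Chen [4] brought IS to ASGD, taking $\sigma_i$ proportional to the Lipschitz constant $L_i$. They observe that the sample sequence can be prepared offline, so IS keeps the cheap update (1) and avoids the dense full gradient of SVRG. They also identify an imbalance that arises when each thread samples from its own part of the data, and propose to equalize $\sum L_i$ across threads.

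### 1.2 Pre-generated Sequences: Order and Frequency

A sequence prepared offline need not be independent. Shuffling gives error $O(n/T^2)$ [5], and orders built from observed gradients do better in low dimension [6]. The closest upper bound to ours is that of Mishchenko, Khaled and Richtárik [7], who shuffle $\lceil L_i/\bar L\rceil$ copies of each sample.

Lower bounds are known for random shuffling [8, 9, 10] and for arbitrary permutations [10, 11]; see [12] for a recent overview. These bounds assume a constant step-size and use every sample equally often. They therefore cannot identify the best frequencies.

### 1.3 The Exact Price of a Sampling Distribution

We show that, once the order is chosen freely, the variance $\sum_i\sigma_i^2/p_i$ must be replaced by $\sum_i\sigma_i^2/p_i^2$. The upper bound spaces the uses of each sample evenly. The lower bound, which is the main technical result, shows that a sample used $k_i$ times leaves an error proportional to $\sigma_i^2/k_i^2$ once $k_i$ exceeds the condition number. It holds for each individual run, so it covers adaptive IS, line searches and arbitrarily long steps.

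Section 2 gives the algorithm, the main theorem and its consequences. Section 3 proves the upper bound and Section 4 the lower bound. Section 5 concludes.

## 2 Optimal Importance Sampling for Asynchronous SGD

Fix $n\ge2$ and positive numbers $\bar L,\mu,r_0,\sigma_1,\dots,\sigma_n$. A problem, in any dimension, is *admissible* if it satisfies the following.

- **$L_i$-Lipschitz:** each $f_i$ is convex with an $L_i$-Lipschitz gradient, and $\frac1n\sum_iL_i\le\bar L$.
- **$\mu$-Convex:** $F$ is $\mu$-strongly convex.
- **Importance:** $\|\nabla f_i(w_\star)\|\le\sigma_i$ for all $i$.
- **Initial distance:** $\|w_0-w_\star\|\le r_0$.

Write $\kappa=\bar L/\mu$ and $\bar\sigma=\frac1n\sum_i\sigma_i$. We assume $\max_i\sigma_i\le\frac12\sum_i\sigma_i$. This loses nothing: the gradients at $w_\star$ sum to zero, so a larger bound can be lowered to the sum of the others. The letters $c,C$ denote positive absolute constants, and $\asymp$ means equality up to such constants.

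We use the read model of Mania et al. [13]:
$$
\hat w_t=w_0-\sum_s\Pi_{ts}\,\lambda_s\nabla f_{i_s}(\hat w_s).\tag{2}
$$
Here $\Pi_{ts}$ is a diagonal $0/1$ matrix, equal to $I$ for $s<t-\tau$, and to $0$ for $s=t$ and $s>t+\tau$. A *scheduler* chooses the remaining entries and may look at the samples and the updates. The case $\tau=0$ is serial SGD.

A *method* is any rule for choosing $i_t$ and $\lambda_t\ge0$. It may be randomized or adaptive, and it may know the problem completely. Its output is the model after its last update.

### 2.1 Evenly Spaced Importance Sampling

The following algorithm applies systematic sampling [14] to each sample separately, with independent phases.

> **Algorithm 1.** *Input:* integers $m_1,\dots,m_n\ge1$ with sum $N$, and an even number of epochs $K$.
>
> 1. Draw $U_1,\dots,U_n$ independently and uniformly from $[0,1)$.
> 2. Give sample $i$ the stamps $(l+U_i)/m_i$, for $l=0,\dots,m_i-1$.
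> 3. Sort the $N$ stamps to obtain a sample sequence.
> 4. In every epoch, run (1) lock-free over this same sequence, with $\lambda_t=\eta/(nm_{i_t})$. Finish all writes before the next epoch.
> 5. Use $\eta=1/(2\bar L)$ in the first $K/2$ epochs, and $\eta=3/(\mu(6\kappa+k))$ in epoch $K/2+k$.

If $N\ge\tau$, the barrier in step 4 can be implemented within model (2) by one extra pass with zero step-sizes.

### 2.2 The Error of a Sampling Distribution

Let $p$ be a probability vector with positive entries. Define $\mathcal E(p,\tau,T)$ as the infimum, over methods that use each sample $i$ at most $p_iT$ times, of the expected squared distance from the output to $w_\star$, in the worst case over admissible problems and schedulers. Put
$$
V(p,\tau)=\sum_{i=1}^n\frac{\sigma_i^2}{n^2p_i^2}+\tau^2\bar\sigma^2 .
$$

**Theorem 1.** *Let $\kappa\ge2^{14}$ and $N_0=\max\{\tau,1/\min_ip_i\}$. For every $T\ge CN_0\kappa\log(2+N_0\bar Lr_0/\bar\sigma)$,*
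$$
\mathcal E(p,\tau,T)\asymp\min\Big\{r_0^2,\ \frac{\bar L\,V(p,\tau)}{\mu^3T^2}\Big\}.
$$

The lower bound comes from a stronger, deterministic statement.

**Theorem 2.** *Let $\kappa\ge2^{14}$. There is an admissible problem in dimension $n+3$, and for each $\tau$ a deterministic scheduler, with the following property. For every $T\ge1$ and every sequence $(i_t,\lambda_t)_{t<T}$ with $\lambda_t\ge0$,*
$$
\|w_T-w_\star\|^2\ge c\min\Big\{r_0^2,\ \frac{\bar L}{\mu^3}\Big[\sum_i\frac{\sigma_i^2}{n^2(k_i+\kappa)^2}+\frac{\tau^2\bar\sigma^2}{(T+\kappa\tau)^2}\Big]\Big\},
$$
*where $k_i=\#\{t<T:i_t=i\}$. In this problem $L_i$ is proportional to $\sigma_i$.*

To optimize the frequencies we use Hölder's inequality. For positive $\chi_i$ and $z_i$,
$$
\sum_i\frac{\sigma_i^2}{z_i^2}\ \ge\ \frac{\big(\sum_i(\sigma_i\chi_i)^{2/3}\big)^3}{\big(\sum_i\chi_iz_i\big)^2},\tag{3}
$$
with equality when $z_i\propto(\sigma_i^2/\chi_i)^{1/3}$. A similar allocation arises in stratified quasi-Monte Carlo integration [15]. Define the effective sample size
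$$
\nu=\frac{(\sum_i\sigma_i^{2/3})^3}{(\sum_i\sigma_i)^2}\in[1,n].
$$
The corollaries below assume $\kappa\ge2^{14}$.

**Corollary 3 (two-thirds law).** *Let $T$ satisfy the condition of Theorem 1 with $N_0=2n+\tau$. The optimal worst-case error over all methods making $T$ updates has order*
$$
\min\Big\{r_0^2,\ \frac{\bar L\bar\sigma^2(\nu+\tau^2)}{\mu^3T^2}\Big\}.
$$
*The function $V(\cdot,\tau)$ is minimized by $p_i^\star\propto\sigma_i^{2/3}$.*

*Proof.* By (3) with $\chi_i=1$, the minimizer is $p^\star$ and $V(p^\star,\tau)=\bar\sigma^2(\nu+\tau^2)$. For the upper bound, apply Theorem 1 to $p_i=\frac12(p_i^\star+\frac1n)$, which increases $V$ by a factor of at most 4. For the lower bound, apply (3) to Theorem 2 with $z_i=k_i+\kappa$, noting that $\sum_iz_i\le2T$ and $\kappa\tau\le T$. ∎

So at high accuracy, asynchrony increases the required number of updates by at most a constant factor **if and only if $\tau=O(\sqrt\nu)$**.

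The table compares the usual distributions, each with its best order and step-sizes. Here $\pi_i=\sigma_i/\sum_j\sigma_j$, and $\psi=1/\sum_i\pi_i^2$ is the parameter of [4].

| Distribution | $V(p,0)/\bar\sigma^2$ | Order for $\sigma_i=i^{-3/2}$ |
|---|---|---|
| Uniform, including all permutation schemes | $n^2/\psi$ | $n^2$ |
| $p_i=\pi_i$ [2, 4] | $n$ | $n$ |
| $p_i\asymp\pi_i+1/n$ ([3, 7], when $L_i\propto\sigma_i$) | $\asymp\sum_i\min\{1,n\pi_i\}^2$ | $n^{2/3}$ |
| $p_i\propto\sigma_i^{2/3}$ | $\nu$ | $\log^3n$ |

When two samples dominate the rest sufficiently, $\nu=O(1)$ and proportional sampling loses a factor of order $n$.

Wang et al. emphasize convergence in running time. Suppose an update with sample $i$ costs $\chi_i>0$.

**Corollary 4 (unequal costs).** *For $\tau=0$ and all sufficiently large work budgets $W$, the optimal error has order*
$$
\frac{\bar L\,\big(\sum_i(\sigma_i\chi_i)^{2/3}\big)^3}{\mu^3n^2W^2}.
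$$
*It is attained with $p_i\propto(\sigma_i^2/\chi_i)^{1/3}$.*

*Proof.* For the upper bound, use Theorem 1 with $T=\lfloor W/\sum_ip_i\chi_i\rfloor$. For the lower bound, use Theorem 2 and (3), since $\sum_i\chi_i(k_i+\kappa)\le2W$ for large $W$. ∎

### 2.3 Importance Imbalance and Balancing

Split the data into nonempty shards $\mathcal D_1,\dots,\mathcal D_P$, one per thread, with $P\le\tau+1$. We keep model (2) for the merged sequence and allow each shard at most $T/P$ updates. Set $\Phi_a=\sum_{i\in\mathcal D_a}\sigma_i^{2/3}$.

**Corollary 5 (price of imbalance).** *For all sufficiently large $T$, the optimal error with these shards has order*
$$
\frac{\bar L}{\mu^3T^2}\Big[\frac{P^2}{n^2}\sum_a\Phi_a^3+\tau^2\bar\sigma^2\Big].
$$
*If each sample in turn is assigned to a shard with the smallest current $\Phi_a$, this is within a constant factor of the optimum without shards.*

*Proof.* Apply (3) within each shard. Theorem 2 gives the lower bound. Theorem 1, with $p_i=\sigma_i^{2/3}/(P\Phi_a)$ for $i\in\mathcal D_a$, gives the upper bound.

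Let $\Phi=\sum_a\Phi_a$. Greedy assignment gives $\Phi_a\le\Phi/P+\max_{i\in\mathcal D_a}\sigma_i^{2/3}$. Hence $\sum_a\Phi_a^3\le4\Phi^3/P^2+4\sum_i\sigma_i^2$. The first term in the bracket is then at most $4\bar\sigma^2(\nu+P^2)\le C\bar\sigma^2(\nu+\tau^2)$. ∎

Equalizing $\sum\sigma_i$ does not suffice. Give $P-1$ shards one sample each of importance 1, and give the last shard $m$ samples of importance $1/m$. The sums are equal, but as $m\to\infty$ the error exceeds the optimum by a factor of order $P^2$. Making up this loss takes order $P$ times as many updates, which cancels the parallel speedup.

## 3 Convergence Analysis of Evenly Spaced Sampling

Number the updates of one epoch $t=0,\dots,N-1$, and define
$$
h_t=\frac{f_{i_t}}{nm_{i_t}},\qquad \ell_t=\frac{L_{i_t}}{nm_{i_t}},\qquad G_t=\nabla h_t(w_\star),\qquad a_i=\frac{\sigma_i}{nm_i}.
$$
Then $\sum_th_t=F$, $\sum_t\ell_t\le\bar L$, $\|G_t\|\le a_{i_t}$ and $\sum_im_ia_i=\bar\sigma$. With sums restricted to the epoch, put
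$$
B_t=\Big\|\sum_{s\ge t}G_s\Big\|+\sum_{0<|s-t|\le\tau}a_{i_s},\qquad Y=\sum_t\ell_tB_t^2 .
$$
The quantity $Y$ is the same in every epoch and does not depend on the scheduler.

### 3.1 Perturbed Iterate Analysis of One Epoch

The first lemma adapts the epoch analysis of [5] to inconsistent reads.

**Lemma 6.** *If $\eta\le1/(2\bar L)$ and an epoch moves $w$ to $w^+$, then under every scheduler*
$$
(1+\eta\mu)\|w^+-w_\star\|^2\le\|w-w_\star\|^2+2\eta^3Y .
$$

*Proof.* Let $e_t=\nabla h_t(\hat w_t)-G_t$ and $E=\sum_t\|e_t\|^2/\ell_t$. If $\ell_t=0$, then $e_t=0$ and the term is omitted. Since $w^+=w-\eta\sum_t\nabla h_t(\hat w_t)$,
$$
\|w^+-w_\star\|^2\le\|w-w_\star\|^2-2\eta\sum_t\langle\nabla h_t(\hat w_t),w^+-w_\star\rangle .
$$
The standard upper and lower bounds for a smooth convex function, expanded at $\hat w_t$, give
$$
\langle\nabla h_t(\hat w_t),w^+-w_\star\rangle\ge h_t(w^+)-h_t(w_\star)-\frac{\ell_t}2\|w^+-\hat w_t\|^2+\frac{\|e_t\|^2}{2\ell_t}.
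$$
Summing and using the strong convexity of $F$,
$$
(1+\eta\mu)\|w^+-w_\star\|^2\le\|w-w_\star\|^2+\eta\sum_t\ell_t\|w^+-\hat w_t\|^2-\eta E .
$$
By (2), $\hat w_t-w^+=\eta\sum_s(I-\Pi_{ts})(G_s+e_s)$, which has norm at most $\eta(B_t+\sum_s\|e_s\|)$. Cauchy–Schwarz gives $(\sum_s\|e_s\|)^2\le\bar LE$. The middle term above is therefore at most $2\eta^3Y+2\eta^3\bar L^2E$, and $2\eta^2\bar L^2\le1$. ∎

### 3.2 Bounding the Perturbation

**Lemma 7.** *Let $v_0=\sum_ia_i^2+\tau^2\bar\sigma^2/N^2$. Then $\mathbb EY\le C\bar Lv_0$.*

*Proof.* Write $Y$ as a sum over the labelled copies $(j,l)$ of the samples. Their weights $L_j/(nm_j)$ are deterministic and sum to at most $\bar L$. So it suffices to show $\mathbb EB_t^2\le Cv_0$ when $t$ is the position of a fixed copy $(j,l)$.

Condition on $U_j$, which fixes the stamp $\theta$ of this copy. Extend all stamps periodically to $\mathbb R$, and let $N_i(I)$ count the stamps of sample $i$ in a fixed interval $I$. For $i\ne j$ these counts are independent and have mean $m_i|I|$. Each is an integer constant plus a Bernoulli variable. The count $N_j(I)$ is deterministic and within 1 of $m_j|I|$.

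Take $I=[\theta,1)$. Since $\sum_i\nabla f_i(w_\star)=0$,
$$
\sum_{s\ge t}G_s=\sum_i\big(N_i(I)-m_i|I|\big)\frac{\nabla f_i(w_\star)}{nm_i}.
$$
Its second moment is at most $\sum_ia_i^2$. This settles the case $\tau=0$.

For $\tau\ge1$, let $A=\sum_{t<s\le t+\tau}a_{i_s}$. For integers $r\ge0$ put
$$
I_r=(\theta,\theta+3r\tau/N],\qquad X_r=\sum_iN_i(I_r),\qquad A_r=\sum_ia_iN_i(I_r).
$$
For $r\ge1$ we have $\mathbb EX_r\ge3r\tau-1\ge2r\tau$. The Chernoff bound gives $\Pr(X_r<\tau)\le e^{-r/4}$, which also holds for $r=0$. Moreover, for $r\ge1$,
$$
\mathbb EA_r^2\le(3r\tau\bar\sigma/N+a_j)^2+\tfrac14\sum_{i\ne j}a_i^2\le18r^2v_0 .
$$
At the first $r$ with $X_r\ge\tau$ we have $A\le A_r$. Hence $A^2\le\sum_{r\ge1}A_r^2\,\mathbf 1\{X_{r-1}<\tau\}$.

Consider the distances from $\theta$ to the next stamp of each sample $i\neq j$. They are independent. The variable $A_r^2$ is nonincreasing in them, and $\mathbf 1\{X_{r-1}<\tau\}$ is nondecreasing. Harris's inequality states that oppositely monotone functions of independent variables are nonpositively correlated. Thus
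$$
\mathbb EA^2\le18v_0\sum_{r\ge1}r^2e^{-(r-1)/4}\le Cv_0 .
$$
The $\tau$ preceding positions are handled symmetrically. ∎

### 3.3 Bounding Algorithm 1

**Proposition 8.** *On every admissible problem, the output of Algorithm 1 satisfies*
$$
\mathbb E\sup_{\rm schedulers}\|w_{\rm out}-w_\star\|^2\le r_0^2e^{-K/(6\kappa)}+\frac{C\bar L}{\mu^3K^2}\Big[\sum_i\frac{\sigma_i^2}{n^2m_i^2}+\frac{\tau^2\bar\sigma^2}{N^2}\Big].
$$

The supremum is inside the expectation, so the scheduler may know the whole sequence in advance.

*Proof.* Let $D_k$ be the squared error after epoch $K/2+k$. Iterating Lemma 6 over the first half gives
$$
D_0\le r_0^2e^{-K/(6\kappa)}+\frac{Y}{2\mu^3\kappa^2}.
$$
In the second half, put $b=6\kappa+k\ge7$ and $\varphi(b)=(b+1)(b+2)(b+3)$. Multiplying Lemma 6 by $b(b+1)(b+2)$ yields
$$
\varphi(b)D_k\le\varphi(b-1)D_{k-1}+80Y/\mu^3 .
$$
Sum over $k$, and use $\varphi(6\kappa)/\varphi(6\kappa+K/2)\le\min\{1,224\kappa^2/K^2\}$. The result is
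$$
D_{K/2}\le r_0^2e^{-K/(6\kappa)}+\frac{432\,Y}{\mu^3K^2}
$$
under every scheduler. Lemma 7 completes the proof. ∎

*Proof of the upper bound in Theorem 1.* Take $m_i=\lceil N_0p_i\rceil\le2N_0p_i$ and $K=2\lfloor T/(8N_0)\rfloor$. Then $N\ge N_0\ge\tau$. Including the zero-step passes, sample $i$ is used at most $2Km_i\le p_iT$ times.

Proposition 8 bounds the error by $r_0^2e^{-cT/(N_0\kappa)}+C\bar LV/(\mu^3T^2)$. By (3), $V\ge\bar\sigma^2$, so the condition on $T$ makes the first term at most the second. Finally, zero step-sizes achieve error at most $r_0^2$. ∎

## 4 Lower Bound for All Sequences and Step-Sizes

### 4.1 The Hard Problem

The problem has three parts. A vector $x=(x_0,\dots,x_n)$ records fluctuations: $x_j$ drifts while sample $j$ is neglected, and $x_0$ is controlled by the scheduler. A slow coordinate $\zeta$ is pushed away from its optimum whenever $\|x\|$ is large. A coordinate $u$ prevents long steps from bypassing this effect. Turning fluctuation into drift through a kink in the gradient is an idea from [9, 10].

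Recall that $\pi_i=\sigma_i/(n\bar\sigma)\le\frac12$. Split the samples into two groups whose $\pi$-masses lie in $[\frac13,\frac23]$. To do so, take a single sample of mass at least $\frac13$ if there is one, and otherwise add samples until the mass reaches $\frac13$.

Let $s_i=\pm1$ indicate the group of $i$, and let $\gamma_i\in[1,2]$ be $\frac23$ divided by the mass of that group. With $\mathbf e_i$ the standard basis of $\mathbb R^n$, set $g_i=(s_i\gamma_i,\ \mathbf e_i-\pi)\in\mathbb R^{n+1}$. Then $\sum_i\pi_is_i\gamma_i=0$ and $\sum_i\pi_ig_i=0$.

Writing $v=s_iu$, define
$$
\phi_i(u,x,\zeta)=\gamma_iv+\tfrac12v_+^2+\tfrac12\big(v+\tfrac{\zeta}{16}\big)_+^2+\tfrac12(v-\zeta)_+^2+\langle g_i,x\rangle+\tfrac12\|x\|^2+\Psi(x,\zeta),
$$
where $\Psi$ is half the squared distance to the cone $\{\|x\|\le\zeta\}$.

The function $\Psi$ is convex and 1-smooth. Its gradient is $0$ on the cone, $(x,\zeta)$ when $\|x\|\le-\zeta$, and $\frac{\|x\|-\zeta}2(x/\|x\|,-1)$ elsewhere. Consequently
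$$
\nabla_x\phi_i=g_i+\vartheta x\ \text{ for some }\vartheta\in[1,2],\qquad Z:=-\partial_\zeta\Psi\ge\tfrac12(\|x\|-\zeta)_+ .\tag{4}
$$

Each $\phi_i$ is convex and 6-smooth, with $\|\nabla\phi_i(0)\|\le\sqrt{10}$. The average $\sum_i\pi_i\phi_i$ has zero gradient at the origin.

This average is $\frac1{2304}$-strongly convex. Indeed, the $x$ variables carry the term $\frac12\|x\|^2$. At almost every $(u,\zeta)$, the term $\frac12v_+^2$ is active for one group, and one of the forms $\pm u+\zeta/16$, $\pm u-\zeta$ is positive. Let $a$ be the coefficient vector of such a form and let $e=(1,0)$. The hinge terms have Hessian at least $\frac13(ee^\top+aa^\top)$. The matrix in parentheses has determinant at least $\frac1{256}$ and trace at most 3, which gives the claim.

Now set
$$
R=\frac{\bar\sigma}{\bar L},\quad L_i=\frac{\sigma_i}R,\quad\alpha=\frac{2^{14}}\kappa\le1,\quad w=R\Big(u,x,\frac\zeta{\sqrt\alpha}\Big),\quad f_i(w)=\frac{L_iR^2}6\phi_i(u,x,\zeta).
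$$
Then $f_i$ is $L_i$-smooth, $w_\star=0$ and $\|\nabla f_i(0)\|\le\sigma_i$. The strong convexity modulus of $F$ is at least $\bar L\alpha/13824\ge\mu$. Start at $u=0$, $x=0$, $\zeta=\sqrt\alpha\,r_0/R$. This problem is admissible.

With $\delta_t=\lambda_tL_{i_t}/6$, update (1) is a gradient step on $\phi_{i_t}$ of size $\delta_t$ in $(u,x)$ and of size $\alpha\delta_t$ in $\zeta$.

**The scheduler.** Updates read in order, and every write is applied at once, except possibly the write to $x_0$. Divide the updates into consecutive blocks of length $\tau+1$, and let $\xi$ be the value of $x_0$ currently in memory.

- A write to $x_0$ is held if its sign is opposite to that of $\xi\neq0$. Otherwise it is applied.
- When the held writes reach total magnitude $3|\xi|$ or more, all of them are applied.
- At the end of a block, and at the end of the run, all held writes are applied.

This scheduler obeys (2).

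**Lemma 9.** *At every read, $|\xi|$ is at least one sixth of the total magnitude of the earlier writes to $x_0$ in the same block.*

*Proof.* Let $a$ and $h$ be the total magnitudes of the applied and the held writes of the block. At a read, $h\le3|\xi|$. We claim that also $a\le3|\xi|$. This holds at the start of the block and is preserved by a write applied immediately. A release occurs when $h\ge3|\xi|$. It changes $|\xi|$ to $h-|\xi|$, and it changes $a$ to at most $3|\xi|+h\le3(h-|\xi|)$. ∎

### 4.2 A Barrier That No Step Can Cross

Let $H(u)=u^2/2$ for $|u|\le1$, and $H(u)=|u|-\frac12$ otherwise. Define
$$
y=\zeta+\frac\alpha{16}H(u).
$$
Initially $y>0$, whereas $y=0$ at the optimum. Superscripts $+$ denote values after one update of size $\delta\ge0$, and $\hat x$ is the value of $x$ which that update reads.

**Lemma 10.** *Suppose $y>0$.*

*(a) For every $\delta\ge0$, we have $y^+\ge\frac23y$.*

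*(b) If $y\le\frac14$, then*
$$
y^+-y\ge\alpha\delta\Big(\tfrac12\|\hat x\|+\tfrac1{32}\min\{\delta,\tfrac12\}-\tfrac32y\Big).
$$

*Proof.* Put $A=(v+\zeta/16)_+$, $B=(v-\zeta)_+$ and $M=\gamma_i+v_++A+B\ge1$. With $Z$ evaluated at $(\hat x,\zeta)$, the update is
$$
v^+=v-\delta M,\qquad\zeta^+=\zeta+\alpha\delta(B-A/16+Z).
$$
Since $H$ is even,
$$
y^+-y=\alpha\delta Z+\frac\alpha{16}(\delta Q+D),\tag{5}
$$
where $Q=16B-A-MH'(v)$ and $D=H(v-\delta M)-H(v)+\delta MH'(v)\ge0$.

We first show that
$$
|v|\ge2\zeta_+\quad\Longrightarrow\quad Q\ge\min\{|v|,1\}.\tag{6}
$$
If $v\le-2\zeta_+$, then $A=0$ and $Q\ge|H'(v)|$. If $v\ge2\zeta_+$, then $v\le2B$, $A\le3B$ and $M\le2+6B$. So $MH'(v)\le2v+6B\le10B$, and $Q\ge3B\ge v$.

(a) By (5) and (6), $y$ can decrease only when $|v|<2\zeta$. In that case $y\le\frac98\zeta$ and $A\le3\zeta$. Let $\rho=A/M$, so that $0\le\rho\le\min\{1,3\zeta\}$. The tangent to $H$ at $-\rho$ gives
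$$
H(v^+)\ge-\rho v^+-\rho^2/2=\delta A-\rho v-\rho^2/2 .
$$
The terms $\delta A$ cancel in $y^+$, leaving
$$
y^+\ge\zeta-\tfrac1{16}\big(2\zeta+\tfrac32\zeta\big)=\tfrac{25}{32}\zeta\ge\tfrac23y .
$$

(b) We have $\zeta\le y\le\frac14$, so (4) gives $Z\ge\frac12(\|\hat x\|-y)$. If $|v|\ge\frac12$, then $Q\ge\frac12$ by (6), and (5) gives the claim.

Suppose $|v|<\frac12$. The function $r\mapsto H(v-r)-H(v)+rH'(v)$ is convex and equals $r^2/2$ on $[0,\frac12]$. Hence $D\ge\frac12\delta\min\{\delta,\frac12\}$. By (6), either $Q\ge0$ or $|v|<2\zeta$. In the latter case $A\le3\zeta$ and $M\le4$, so $Q\ge-11\zeta$. In both cases $Q\ge-16y$, and (5) again gives the claim. ∎

### 4.3 Bounding the Error of Every Run

*Proof of Theorem 2.* Fix a run, and define
$$
S=\Big(\sum_j\frac{\pi_j^2}{(k_j+\kappa)^2}\Big)^{1/2},\qquad\Gamma=\max\Big\{S,\frac\tau{T+\kappa\tau}\Big\},
$$
$$
\beta=\min\Big\{y_0,\frac\Gamma{50\alpha}\Big\},\qquad\epsilon=\frac\beta{2304}.
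$$
Since $\Gamma\le1/\kappa$, we have $\beta\le\frac18$. We claim that $y_T>\epsilon$. Suppose not.

**Step 1: progress requires many small steps.** By Lemma 10(a), $y$ stays positive. Let $t_0$ be the last time at which $y_{t_0}\ge3\epsilon$. Then $y_{t_0+1}\ge2\epsilon$. Over the updates $t_0<t<T$, which we call the *final phase*, $y$ falls by at least $\epsilon$. Throughout this phase $\frac32y_t\le\beta/512$.

Call an update of the final phase *productive* if $\delta_t\le\beta/16$ and $\|\hat x_t\|\le\beta/4$. Call it *long* if $\delta_t>\frac12$. By Lemma 10(b):

- a productive update lowers $y$ by at most $\alpha\beta\delta_t/512$;
- no other update lowers $y$;
- a long update raises $y$ by at least $\alpha/256$.

Let $\Lambda$ be the sum of $\delta_t$ over the productive updates, and let $J$ be the number of long updates. Then $\alpha\beta\Lambda/512\ge\epsilon+\alpha J/256$, that is,
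$$
\Lambda\ge\frac2{9\alpha}+\frac{2J}\beta.\tag{7}
$$

**Step 2: the scheduler limits $\Lambda$.** By (4), a productive update writes to $x_0$ an amount of magnitude at least $\delta_t(1-\beta/2)\ge\delta_t/2$. Apply Lemma 9 at the last productive update of a block, where $|\xi|\le\beta/4$. The productive updates of that block have total size at most $3\beta+\beta/16\le4\beta$.

Hence $\Lambda\le4\beta\lceil T/(\tau+1)\rceil$, and (7) gives
$$
\beta\ge\frac1{18\alpha}\cdot\frac\tau{T+\kappa\tau}.\tag{8}
$$

**Step 3: the sample counts limit $\Lambda$.** We show that
$$
\beta\ge\frac S{45\alpha}.\tag{9}
$$
This is immediate if $\beta>S\kappa/4$, so assume $\beta\le S\kappa/4$. For $1\le j\le n$ put
$$
q_j=\frac{\pi_j^2}{S^2(k_j+\kappa)^2},\qquad b_j=\beta\sqrt{q_j},\qquad\omega_j=\frac{q_j^{3/2}}{\pi_j}=\frac{q_j}{S(k_j+\kappa)} .
$$
These satisfy
$$
\sum_jq_j=1,\qquad b_j\le\frac{\pi_j}4,\qquad\sum_j\omega_j(k_j+\kappa)=\frac1S,\qquad2\beta\sum_j\omega_j\le\frac12.\tag{10}
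$$
Consider the potential
$$
\Xi(x)=\sum_{j=1}^n\frac{q_j}{\pi_j}\,\operatorname{clip}_{[-b_j,b_j]}(x_j).
$$
Its $j$-th term ranges over an interval of length $2\beta\omega_j$. In particular, a long update lowers $\Xi$ by at most $\frac12$.

Now take an update with sample $i$ and size $\delta\le\frac12$. The coordinates $x_1,\dots,x_n$ are read without delay. For $j\ne i$, (4) gives
$$
x_j^+=x_j+\delta(\pi_j-\vartheta x_j).
$$
This is a convex combination of $x_j$ and $\pi_j/\vartheta\ge2b_j$, so the $j$-th term of $\Xi$ does not decrease. Such an update therefore lowers $\Xi$ by at most $2\beta\omega_i$.

Suppose the update is also productive. Call an index $j$ *good* if $|x_j|\le b_j/2$ and $\pi_j\le16\sqrt{q_j}$. Indices failing the first condition have $q_j<4x_j^2/\beta^2$, so their total $q$-mass is at most $\frac14$. Indices failing the second have $q_j<\pi_j^2/256$, so their total $q$-mass is at most $\frac1{256}$. The good indices thus have $q$-mass at least $\frac12$.

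For every good $j$ we have $\delta\pi_j/2\le b_j/2$. If also $j\ne i$, then $x_j^+-x_j\ge\delta\pi_j/2$, so the $j$-th term of $\Xi$ increases by at least $\delta q_j/2$. If $i$ itself is good, its missing contribution is $\delta q_i/2\le\beta\omega_i/2$. A productive update therefore satisfies
$$
\Xi(x^+)-\Xi(x)\ge\frac\delta4-\frac52\beta\omega_i .
$$

Sum these estimates over the final phase. The net increase of $\Xi$ is at most $2\beta\sum_j\omega_j$, so (10) gives
$$
\frac\Lambda4\le\frac52\beta\sum_j\omega_jk_j+2\beta\sum_j\omega_j+\frac J2\le\frac{5\beta}{2S}+\frac J2 .
$$
Combining this with (7) and $\beta\le1$ gives $2/(9\alpha)\le10\beta/S$, which is (9).

**Step 4: conclusion.** Inequalities (8) and (9) give $\beta\ge\Gamma/(45\alpha)$, contradicting the choice of $\beta$. Hence $y_T>\epsilon$. Since $y\le|\zeta|+\alpha|u|/16\le2\sqrt\alpha\,\|w\|/R$,
$$
\|w_T-w_\star\|\ge\frac1{4608}\min\Big\{r_0,\frac{R\,\Gamma}{50\,\alpha^{3/2}}\Big\}.
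$$
Square this, and substitute $R^2\kappa^3=\bar L\bar\sigma^2/\mu^3$ and $\bar\sigma\pi_i=\sigma_i/n$. ∎

*Proof of the lower bound in Theorem 1.* Every permitted run has at most $T$ updates and has $k_i\le p_iT$. Since $T\ge\kappa N_0$, we have $k_i+\kappa\le2p_iT$ and $T+\kappa\tau\le2T$. Theorem 2 bounds the error of each run, and hence the expected error. ∎

### 4.4 Discussion: Scope of the Lower Bound

The upper bound holds for every admissible problem. The lower bound is a worst-case statement about nonnegative step-sizes and the final model, and its constants have not been optimized.

The hard problem has $L_i\propto\sigma_i$, as in the importance model of [4]. Its components are convex, but they are not individually strongly convex as [4] assumes. Its gradients are dense, its dimension grows with $n$, and its scheduler reacts to the updates. Better rates may be possible under additional assumptions, such as sparsity, low dimension, Lipschitz Hessians or benign delays.

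## 5 Conclusion

We determined the optimal worst-case error of the ASGD update for every sampling distribution and every delay bound, once the number of updates is large enough. The governing quantity is $\sum_i\sigma_i^2/p_i^2$. Samples should be evenly spaced, with frequencies proportional to the two-thirds power of their importance, and threads should be balanced by the same power. The resulting method tolerates delays of order $\sqrt\nu$ at constant cost. No other choice of samples and nonnegative step-sizes improves its worst-case error by more than a constant factor.
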